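# The ε-Optimality of the Hierarchical Continuous Pursuit Learning Automaton: A Short Sample-Path Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Hierarchical Continuous Pursuit Automaton (HCPA) of Yazidi, Zhang, Jiao and Oommen learns the best of many actions by means of a tree of two-action Learning Automata (LA). Its published proof of ε-optimality uses a binomial estimate, an imported result on the reward estimates, a submartingale, and the theory of regular functions. This paper gives a self-contained proof whose only probabilistic tool is the strong law of large numbers. All the randomness is drawn *before* the learning parameter λ is chosen. It determines a single finite time τ, and a deterministic argument shows that the whole hierarchy converges correctly whenever λτ is below a fixed constant. The parameter stays constant during the run, and the proof is valid with or without an absorbing threshold. The same construction gives explicit constants and handles Environments with several optimal actions.**

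Keywords: *Learning Automata (LA), Pursuit LA, Hierarchical LA, ε-optimality, Coupling.*

## I. Introduction

An LA repeatedly chooses an action, receives a random Reward or Penalty, and revises its action probabilities [8]. It is ε-optimal if a small enough learning parameter makes it settle on the best action with probability as close to one as desired.

**Pursuit and hierarchical LA:** Pursuit schemes, introduced by Thathachar and Sastry [13], shift probability towards the action with the largest estimated reward probability. Hierarchies of LA were studied in [12], and hierarchies of pursuit LA in [10]. The HCPA is due to Yazidi *et al.* [14], whose main result (their Theorem 4) is its ε-optimality. A discretized counterpart appears in [9].

**Proofs by monotonicity:** The classical argument for a single pursuit LA [3, 11, 13] says that every action is sampled often, that the best action then has the best estimate, and that its probability thereafter increases. Martin and Tilak [6] found a gap in such proofs. The estimates must be correctly ordered at *all* late times simultaneously, whereas this had been shown only for each time separately. Their repair uses a vanishing sequence of learning parameters and a summable bound on moment generating functions. They point out that it fails for a constant parameter.

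**Proofs by martingales:** Zhang *et al.* [15] kept the parameter constant, used an absorbing threshold, and replaced monotonicity by a submartingale and regular functions. The proof in [14] applies this method level by level, and refers to [15] for the ordering of the estimates. We know of no simpler published proof for the HCPA.

**Ideas used here:** We return to the classical outline, including its use of a small parameter to keep the probabilities away from zero over a finite horizon [11]. We combine it with two standard devices: a pre-drawn stack of rewards for each action [4, Section 4.6], and coupling through common uniform variables [5]. Common random numbers were recently used to compare non-pursuit hierarchies in [1].

### A. Problem Statement

The difficulty is a circular dependence. The estimates drive the action probabilities, and these decide which estimates are improved. One must find a time after which the estimates are permanently well ordered, and then choose λ so small that little happens before that time. This works only if the time does not itself change with λ.

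### B. Contributions of the Paper

1) We construct such a time directly from the random inputs, without running the algorithm.
2) We deduce the full ε-optimality theorem of [14], for all levels at once. No martingale, regular function, tail estimate or earlier result on LA is needed.
3) We obtain the "all late times" property asked for in [6], with a constant parameter.

### C. Organization of the Paper

Section II specifies the scheme, and Section III contains the entire proof. Section IV gives two supplements, on which that proof does not depend. Section V concludes.

## II. The HCPA LA

### A. Construction of the Hierarchy

The $R=2^K$ actions, $K\ge1$, are the leaves of a full binary tree of depth $K$. Whenever leaf $i$ is chosen, it is rewarded with probability $d_i\in[0,1]$, independently of the past. As in [14], $m$ denotes the optimal action, so that $d_m>d_i$ for $i\ne m$. In particular, $d_m>0$. Ties for the optimum are treated in Section IV-B.

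Each internal node is an LA holding two probabilities, one per child, which sum to one. The *optimal path* joins the root to $m$. For its LA at depth $k$, $0\le k<K$, we write:

- $p_k^*(t)$ for the probability it assigns to the child leading to $m$ after iteration $t$;
- $q_k(t)$ for the probability that, after iteration $t$, the estimate of $m$ is strictly the largest among the leaves below this LA.

### B. The Algorithm

**Parameters:** A learning parameter $\lambda\in(0,1)$ and a threshold $T=1-\varepsilon\in(1/2,1)$. We also allow $T=1$, which switches the threshold off.

**Initialization:** Every estimate is $1/2$. The action probabilities may all be $1/2$, or have any other values strictly between $1-T$ and $T$. The smallest of them is denoted by $p_{\min}$.

**Loop**, for $t=1,2,\ldots$:

1) Descend from the root, each LA choosing a child according to its probabilities. Submit the leaf reached to the Environment.
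2) Give each leaf $i$ the estimate
$$\hat d_i(t)=\frac{1+\text{number of rewards of } i}{2+\text{number of selections of } i}.$$
Give each internal node the largest estimate among the leaves below it.
3) On a Reward, each unfrozen LA on the chosen path multiplies the probability of its child with the lower estimate by $1-\lambda$, and gives the remaining probability to the other child. Equal estimates are resolved by any rule. On a Penalty, the probabilities do not change.
4) If a probability exceeds $T$, round it to $1$, round its complement to $0$, and freeze that LA.

## III. Proof of Convergence

### A. Drawing the Randomness in Advance

Take the following mutually independent random variables:

- $U_{t,k}$, uniform on $[0,1]$, for $t\ge1$ and $0\le k<K$;
- $X_{i,n}$, Bernoulli with mean $d_i$, for every leaf $i$ and $n\ge1$.

At iteration $t$, the active LA at depth $k$ goes left exactly when $U_{t,k}$ is less than its left probability. The $n$-th selection of leaf $i$ is rewarded exactly when $X_{i,n}=1$. Any given history is determined by the variables read during it, and the variables read next are independent of these. Hence, for every λ, this construction has the law of the HCPA.

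Fix $a>0$ with $1-T\le a<p_{\min}$. Say that leaf $i$ is *called* at iteration $t$ if $U_{t,k}<a$ at every depth where its path turns left, and $U_{t,k}>1-a$ at every depth where its path turns right. By the selection rule,

$$\text{a called leaf is chosen if every probability on its path is at least } a. \tag{1}$$

A given leaf is called independently at each iteration, with probability $a^K>0$. After $n$ selections, its estimate is
$$\theta_i(n)=\frac{1+X_{i,1}+\cdots+X_{i,n}}{n+2}.$$
By the strong law of large numbers, with probability one,

$$\text{every leaf } i \text{ is called infinitely often, and } \theta_i(n)\to d_i. \tag{2}$$

Fix $c$ with $\max_{i\ne m}d_i<c<d_m$. When (2) holds, there is a least positive integer $M$ such that

$$\theta_m(n)>c>\theta_i(n)\qquad\text{for all } n\ge M \text{ and } i\ne m. \tag{3}$$

Let $\tau$ be the first iteration by which every leaf has been called at least $M$ times. Then $\tau$ is almost surely finite. It is a function of the $U$'s and $X$'s alone, so **it does not depend on λ**.

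### B. Convergence along a Sample Path

**Theorem 1:** Fix any outcome satisfying (2), and any λ with $\lambda\tau<p_{\min}-a$. Then:

(i) $\hat d_m(t)>\hat d_i(t)$ for all $t\ge\tau$ and all $i\neq m$;

(ii) $p_k^*(t)\to1$ for every $k$.

**Proof:** Step 3 moves a probability by at most λ. By induction on $t\le\tau$, every probability is at least $p_{\min}-\lambda t>a$. Every probability is therefore also below $1-a\le T$, and no LA freezes during this period. By (1), every leaf has been chosen at least $M$ times by iteration $\tau$. Selection counts never decrease, so (3) gives $\hat d_m(t)>c>\hat d_i(t)$ for all $t\ge\tau$ and $i\ne m$. This is (i).

By (i), from time $\tau$ onwards, each LA on the optimal path sees the larger estimate at the child leading to $m$. Thus Step 3 never again increases $1-p_k^*$. This quantity is below $T$ at time $\tau$, so Step 4 never rounds it up either. Consequently, $p_k^*(t)>a$ for all $t$ and $k$.

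By (1) and (2), $m$ is therefore chosen infinitely often. Since $\theta_m(n)\to d_m>0$, it is also rewarded infinitely often. Each such reward after time $\tau$ updates every unfrozen LA on the optimal path, and so multiplies every nonzero $1-p_k^*$ by a factor of at most $1-\lambda$. This proves (ii). □

### C. The ε-Optimality of the HCPA

**Theorem 2:** For every $\delta\in(0,1)$, there exist $t_0<\infty$ and $\lambda_0\in(0,1)$ such that, for all $\lambda\in(0,\lambda_0)$,

$$\Pr\Big(\hat d_m(t)>\max_{i\ne m}\hat d_i(t)\ \text{ for all } t\ge t_0,\ \text{ and }\ p_k^*(\infty)=1\ \text{ for all } k\Big)>1-\delta. \tag{4}$$

In particular, for every level $k$, we have $q_k(t)>1-\delta$ whenever $\lambda<\lambda_0$ and $t\ge t_0$, and $\Pr(p_k^*(\infty)=1)\to1$ as $\lambda\to0$.

**Proof:** Since $\tau$ is almost surely finite, there is an integer $t_0\ge1$ with $\Pr(\tau\le t_0)>1-\delta$. Put $\lambda_0=(p_{\min}-a)/t_0$. On the event that (2) holds and $\tau\le t_0$, Theorem 1 applies to every $\lambda<\lambda_0$, which gives (4). An estimate that is the largest in the whole tree is the largest in every subtree containing it, which gives the bound on $q_k(t)$. The limit follows because δ is arbitrary. □

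This contains Theorem 4 of [14], without its restriction $1-\delta>T$.

### D. Remarks

1) The time $\tau$ depends on the entire reward sequences, and is in general not a stopping time. This is harmless, because we never condition on it.
2) The gap found in [6] does not arise. Statement (3) is indexed by the number of selections and covers all $n\ge M$ at once. An inferior estimate stays below $c$ whether or not its action is ever chosen again.
3) If $T<1$, then (ii) and Step 4 show that every $p_k^*$ equals $1$ after finitely many iterations. The number of iterations depends on λ, whereas $t_0$ does not.

## IV. Further Results

### A. Explicit Constants

To make Theorem 2 quantitative, it suffices to bound the tail of $\tau$. We use two standard inequalities for a binomial variable $S$ with $s$ trials and mean $\mu$. For $x>0$, each of $\Pr(S-\mu\ge sx)$ and $\Pr(S-\mu\le-sx)$ is at most $e^{-2sx^2}$ [2]. Also, $\Pr(S\le\mu/2)\le e^{-\mu/8}$ [7, Theorem 4.5].

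**Proposition 1:** Suppose that the initial probabilities are $1/2$ and that $T\ge3/4$. Put
$$\Delta=d_m-\max_{i\ne m}d_i,\qquad N=\left\lceil\frac{8}{\Delta^2}\ln\frac{10R}{\delta\Delta^2}\right\rceil.$$
Then Theorem 2 holds with
$$t_0=6RN,\qquad \lambda_0=\frac1{12(K+1)RN}.$$

**Proof:** Take $a=K/(2K+2)\in[1/4,1/2)$ and $c=d_m-\Delta/2$. Then $\lambda_0=(1/2-a)/t_0$, so we need only show that $\Pr(\tau>t_0)<\delta$.

Let $n\ge N$, so that $n\ge4/\Delta$. If $\theta_i(n)$ violates its inequality in (3), then $X_{i,1}+\cdots+X_{i,n}$ deviates from its mean, in the corresponding direction, by at least $(n+2)\Delta/2-1\ge n\Delta/4$. Using $1/(1-e^{-x})\le1+1/x$, we obtain
$$\Pr(M>N)\le R\sum_{n\ge N}e^{-n\Delta^2/8}\le\frac{9R}{\Delta^2}e^{-N\Delta^2/8}.$$

Next, $a^K=R^{-1}(1+1/K)^{-K}>1/(3R)$. The number of calls of a given leaf in $t_0$ iterations is thus binomial with mean greater than $2N$. It is below $N$ with probability less than $e^{-N/4}$. Therefore
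$$\Pr(\tau>t_0)<\frac{9R}{\Delta^2}e^{-N\Delta^2/8}+Re^{-N/4}\le\frac{10R}{\Delta^2}e^{-N\Delta^2/8}\le\delta.\qquad\square$$

### B. Environments with Several Optimal Actions

When the largest reward probability is shared, the appropriate conclusion concerns the set of optimal actions.

**Proposition 2:** Let $T<1$, and let $d_1,\ldots,d_R$ be arbitrary. With probability tending to one as $\lambda\to0$, every non-optimal action has selection probability zero from some finite time onwards.

**Proof:** We may assume that a non-optimal action exists. Take $a=1-T$, and let $c$ strictly separate the largest reward probability from all smaller ones. Define $M$ and $\tau$ as before, with (3) required for every optimal $m$ and non-optimal $i$. It suffices to consider an outcome satisfying (2) and $\lambda\tau<p_{\min}-a$. As in Theorem 1, no LA freezes by time $\tau$, and from then on every optimal leaf has a larger estimate than every non-optimal leaf.

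Call an edge *open* if its probability is never zero. By Step 4, an open edge always has probability at least $a$, and every LA has an open edge. Call a node *good* if its subtree contains an optimal leaf. Every good internal node has an open edge to a good child. This is immediate if both children are good. If only one is good, its probability never decreases after time $\tau$, as in Theorem 1.

Suppose that the path to some non-optimal leaf is entirely open. Let $v$ be the last good node on it, and $e$ the edge by which it leaves $v$. Open edges also lead from the root, through $v$ and its other child, to an optimal leaf. By (1) and (2), that leaf is rewarded infinitely often. Both edges at $v$ are open, so $v$ never freezes, and each of these rewards after time $\tau$ multiplies the probability of $e$ by $1-\lambda$. This contradicts the lower bound $a$.

Hence the path to each non-optimal leaf has an edge whose probability becomes zero. Its LA is then frozen, so it remains zero. □

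## V. Conclusions

The ε-optimality of the HCPA follows from the strong law of large numbers and a deterministic argument. Counting calls instead of selections produces a time $\tau$ that does not depend on the learning parameter. A small parameter keeps every action available until that time, after which the optimal path can only gain probability. The constants of Proposition 1 have not been optimized, and we have not determined the largest parameter that achieves a given accuracy.
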